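# A Short Proof of the Spectral Rates for Koopman Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of the Koopman operator of a Markov process can be estimated from data by Reduced Rank Regression (RRR) or Principal Component Regression (PCR). Kostic, Lounici, Novelli and Pontil established operator norm and eigenvalue learning rates for both estimators. We give a short, self-contained proof of these rates. It rests on comparing the square roots of the regularized population and empirical covariances, after which Weyl's inequality handles both estimators. No perturbation theory for spectral projectors and no non-commutative concentration inequality is needed, and the singular value gap assumptions disappear. Our bounds display the norm of the Koopman operator on the RKHS, which the original proof takes to be at most one. In that case we recover the original bounds, and a two-state example shows that in general this factor cannot be omitted.

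## 1 Introduction

The Koopman operator gives a linear description of a nonlinear stochastic system. Its leading eigenvalues and eigenfunctions encode the slow time scales and the metastable states. In applications they are computed from a low rank estimator on a reproducing kernel Hilbert space (RKHS) [2], and one needs to know how far the result is from the true spectrum.

Kostic, Lounici, Novelli and Pontil [1] answered this question for RRR and PCR. Their main result is an eigenvalue bound [1, Theorem 3]. It is derived from an operator norm bound [1, Theorem 2] and has a data-dependent variant [1, Theorem 4]. Their proof compares each estimator with its population version, which requires controlling the distance between spectral projectors and hence a gap between singular values. It also uses two Bernstein inequalities, one of them non-commutative, for four differently weighted covariance deviations. Related bounds have since been obtained for sketched estimators [3], for infinitesimal generators [4, 5] and for distances between dynamical systems [6]. We know of no shorter proof of the original theorems.

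We show that the projectors never need to be compared. The whitened empirical cross-covariance is close in norm to the restricted Koopman operator. Up to a small remainder, the error of either estimator is at most the norm of the part of this cross-covariance that it discards.

The tools are classical. The computation behind our square root inequality is of the kind used in [7, 8], and the weighted covariance deviations come from the analysis of ridge regression [9]. Passing from residuals to eigenvalues follows [1, 2]. All of these steps are proved below.

**Contributions and Organization.** **i)** We reduce the analysis of both estimators to one approximate identity (Theorem 1). **ii)** We deduce the three rate theorems of [1], without gap assumptions (Theorems 2, 3 and 4, numbered as in [1]). **iii)** We show that a normalization which is used in the proofs of [1], but is absent from the statements, is necessary, and we give the bounds that hold without it.

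Section 2 fixes the setting and Section 3 describes the result. Section 4 proves the approximate identity. Sections 5 and 6 derive the operator norm and spectral rates, and Section 7 contains two examples. The only probabilistic step is proved in Appendix A.

## 2 Background

**Koopman Operator and RKHS.** Let $(X_t)$ be a time-homogeneous Markov chain with invariant law $\pi$, and let $\rho$ be the stationary law of $(X_t,X_{t+1})$. The Koopman operator $(Af)(x)=\mathbb E[f(X_{t+1})\mid X_t=x]$ is a contraction on $L^2_\pi$. Let $\mathcal H$ be a separable RKHS with feature map $\phi$ and injection $S:\mathcal H\to L^2_\pi$, and put $Z=AS$. With $(u\otimes v)h=\langle v,h\rangle u$, the covariance and cross-covariance are
$$C=S^*S=\mathbb E\,\phi(x)\otimes\phi(x),\qquad T=S^*Z=\mathbb E\,\phi(x)\otimes\phi(y),\qquad (x,y)\sim\rho .$$
We write $\widehat C,\widehat T$ for the corresponding averages over $n$ i.i.d. draws from $\rho$. The $j$-th singular value is denoted by $\sigma_j$.

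**Assumptions.** Throughout we assume, as in [1], that $S$ has dense range and that the following hold.

- **(RC)** $TT^*\preceq a^2C^{1+\alpha}$ for some $\alpha\in[1,2]$ and $a>0$.
- **(BK)** $\|\phi(x)\|^2\le c_{\mathcal H}$ for $\pi$-almost every $x$.
- **(SD)** $\sigma_j(C)\le b\,j^{-1/\beta}$ for all $j$, for some $\beta\in(0,1]$ and $b>0$.

The regularization parameter and the target rate are
$$\gamma\asymp n^{-\frac1{\alpha+\beta}},\qquad \varepsilon=n^{-\frac{\alpha}{2(\alpha+\beta)}} .$$
The letter $c$ and the symbol $\lesssim$ stand for constants depending only on $a,b,c_{\mathcal H},\alpha,\beta$ and the constants in the choice of $\gamma$. In particular $\varepsilon\asymp\gamma^{\alpha/2}\lesssim\sqrt\gamma\lesssim1$.

**Working in One Space.** The features are almost surely orthogonal to $\ker S$, so we discard this subspace. The polar decomposition then reads $S=UC^{1/2}$ with $U$ unitary, and we use $U$ to identify $L^2_\pi$ with $\mathcal H$. From now on $S=C^{1/2}$ is injective and $T=SZ$.

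By (RC), the map $S^{1+\alpha}h\mapsto T^*h$ extends to an operator $W^*$ of norm at most $a$. Hence $T=S^{1+\alpha}W$, which is Douglas' factorization [10]. Setting $G=S^{\alpha-1}W$, we get
$$T=CG,\qquad Z=AS=SG,\qquad g:=\|G\|\le a\,c_{\mathcal H}^{(\alpha-1)/2}.\tag{1}$$
Thus $G$ is the Koopman operator acting on the RKHS.

**The Estimators.** Let
$$D=(C+\gamma I)^{1/2},\qquad \widehat D=(\widehat C+\gamma I)^{1/2},\qquad \widehat B=\widehat D^{-1}\widehat T .$$
The ridge estimator is $\widehat G_\gamma=\widehat D^{-1}\widehat B$. The two estimators of rank at most $r$ are defined as follows, with ties broken arbitrarily.

- *RRR.* Write the $r$-truncated SVD of $\widehat B$ as $Q\widehat B=\widehat BP$, where $Q$ and $P$ project onto the leading $r$ left and right singular vectors. Then $\widehat G=\widehat D^{-1}Q\widehat B=\widehat G_\gamma P$.
- *PCR.* Let $Q$ project onto the leading $r$ eigenvectors of $\widehat C$. Then $\widehat G=Q\widehat G_\gamma$, and $Q$ commutes with $\widehat D$.

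Taking $Q=I$ for the ridge estimator, all three satisfy
$$\widehat D\widehat G=Q\widehat B,\qquad \|\widehat G\|\le\|\widehat G_\gamma\| .\tag{2}$$

## 3 The Problem and the Result in Brief

For the spectral statements, $A$ is compact and self-adjoint, with eigenvalues $\mu_j$ and an orthonormal basis of eigenfunctions $f_j$. Let $\widehat G\psi=\widehat\lambda\psi$ be an eigenpair with $\widehat\lambda\ne0$, complexifying the space if necessary. The estimated eigenfunction is $\widehat f=S\psi/\|S\psi\|$, and its *residual* is
$$\mathrm{res}:=\|A\widehat f-\widehat\lambda\widehat f\|=\frac{\|(Z-S\widehat G)\psi\|}{\|S\psi\|}.\tag{3}$$
Since $\mathrm{res}^2=\sum_j|\mu_j-\widehat\lambda|^2\,|\langle f_j,\widehat f\rangle|^2$, we have
$$\inf_j|\widehat\lambda-\mu_j|\le\mathrm{res}.\tag{4}$$

Theorem 3 of [1] bounds the left side of (4), for large $n$ and with probability $1-\delta$, by a multiple of $\varepsilon\ln\delta^{-1}$ plus the bias
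$$\frac{2\sigma_{r+1}(Z)}{\sigma_r(Z)}\ \ \text{for RRR},\qquad \frac{2\sigma_{r+1}(S)}{[\sigma_r(Z)-\sigma_{r+1}^\alpha(S)]_+}\ \ \text{for PCR}.\tag{5}$$
Its proof [1, Appendix E] uses the inequality $\|(C+\gamma I)^{-1}T\|\le1$. By (1), this norm increases to $g$ as $\gamma\downarrow0$, so the inequality amounts to $g\le1$. This does not follow from the stated assumptions, and without a restriction on $g$ both bounds are false (Example 1).

We prove the theorem for every $g$, with the biases
$$\frac{2g\,\sigma_{r+1}(Z)}{\sigma_r(Z)}\ \ \text{for RRR},\qquad \frac{2g\,\sigma_{r+1}(S)}{\sigma_r(S)}\ \ \text{for PCR}.$$
As $\sigma_r(Z)\le\sigma_r(S)$, these are at most the biases in (5) whenever $g\le1$.

## 4 Approach

Randomness enters through a single event. The following proposition is proved in Appendix A.

**Proposition 1.** *Let $\tau=n\varepsilon^2=n^{\beta/(\alpha+\beta)}$. On an event $\Omega$ of probability at least $1-2e^{-\tau}$,*
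$$\|D^{-1}(\widehat C-C)\|_{\rm HS}\le c\varepsilon,\qquad \|D^{-1}(\widehat T-T)\|_{\rm HS}\le c\varepsilon .$$

The first of these quantities also controls the square roots.

**Lemma 1.** $\|\widehat D-D\|_{\rm HS}\le\|D^{-1}(\widehat C-C)\|_{\rm HS}$.

*Proof.* Take orthonormal eigenbases with $De_i=d_ie_i$ and $\widehat D\widehat e_j=\widehat d_j\widehat e_j$. Since $\widehat C-C=\widehat D^2-D^2$,
$$\langle e_i,D^{-1}(\widehat C-C)\widehat e_j\rangle=\frac{\widehat d_j^{\,2}-d_i^2}{d_i}\langle e_i,\widehat e_j\rangle=\Big(1+\frac{\widehat d_j}{d_i}\Big)\langle e_i,(\widehat D-D)\widehat e_j\rangle .$$
Square and sum over $i,j$. ∎

Write $X\approx Y$ if $\|X-Y\|\le c\varepsilon$. This relation is preserved under multiplication by operators of norm $\lesssim1$. By Weyl's inequality it implies $|\sigma_j(X)-\sigma_j(Y)|\le c\varepsilon$ for all $j$. On $\Omega$ we have $\widehat D\approx D$ by Lemma 1, and $\widehat C\approx C$ because $\|D\|\lesssim1$. Finally, put
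$$M=D^{-1}C=D-\gamma D^{-1},\qquad \widehat M=\widehat D^{-1}\widehat C=\widehat D-\gamma\widehat D^{-1}.$$

**Theorem 1.** *On $\Omega$,*
$$\widehat M\approx M,\qquad \widehat B\approx\widehat MG\approx Z,\qquad \|\widehat G_\gamma\|\lesssim1,\tag{6}$$
*and the ridge, RRR and PCR estimators satisfy*
$$Z-S\widehat G\approx SD^{-1}(I-Q)\widehat B .\tag{7}$$

*Proof.* The operators $M\preceq S\preceq D$ are functions of $C$, and $D-M=\gamma D^{-1}$. So the distances between $MG$, $SG$ and $DG$ are at most
$$\gamma\|D^{-1}G\|\le a\gamma\|D^{-1}S^{\alpha-1}\|\le a\gamma\|D^{\alpha-2}\|\le a\gamma^{\alpha/2}.$$
Thus $MG\approx Z\approx DG$.

Both $D^{-1}$ and $\widehat D^{-1}$ have norm at most $\gamma^{-1/2}$. From $\widehat D\approx D$ we therefore get
$$\widehat M-M=(\widehat D-D)+\gamma\widehat D^{-1}(\widehat D-D)D^{-1}\approx0,\qquad \|\widehat D^{-1}D\|\le1+\frac{c\varepsilon}{\sqrt\gamma}\lesssim1 .$$
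Since $T=CG$,
$$\widehat B-\widehat MG=(\widehat D^{-1}D)\big[D^{-1}(\widehat T-T)-D^{-1}(\widehat C-C)G\big]\approx0 .$$
Hence $\widehat B\approx\widehat MG\approx MG\approx Z$. Also $\|\widehat D^{-1}\widehat M\|\le1$, so $\|\widehat G_\gamma\|\le g+c\varepsilon/\sqrt\gamma\lesssim1$. This proves (6).

Now (2) gives $D\widehat G\approx\widehat D\widehat G=Q\widehat B$. Subtract this from $DG\approx\widehat B$ and multiply by the contraction $SD^{-1}$ to obtain (7). ∎

## 5 Bounding the Operator Norm Error

The operator norm error is $\mathcal E(\widehat G)=\|Z-S\widehat G\|$. The next result does not need $A$ to be compact or self-adjoint.

**Theorem 2.** *On $\Omega$, simultaneously for all $r$,*
$$\mathcal E(\widehat G)\le\begin{cases}\sigma_{r+1}(Z)+c\varepsilon&\text{for RRR},\\ g\,\sigma_{r+1}(S)+c\varepsilon&\text{for PCR}.\end{cases}$$

*Proof.* By (7), $\mathcal E(\widehat G)\le\|(I-Q)\widehat B\|+c\varepsilon$. For RRR the norm on the right equals $\sigma_{r+1}(\widehat B)$. For PCR, use $\widehat B\approx\widehat MG$. Since $\widehat M$ is an increasing function of $\widehat C$, we have $\|(I-Q)\widehat M\|=\sigma_{r+1}(\widehat M)$. Therefore
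$$\mathcal E(\widehat G)\le\begin{cases}\sigma_{r+1}(\widehat B)+c\varepsilon&\text{for RRR},\\ g\,\sigma_{r+1}(\widehat M)+c\varepsilon&\text{for PCR}.\end{cases}\tag{8}$$
Conclude by Weyl's inequality, using $\widehat B\approx Z$, $\widehat M\approx M$ and $0\preceq M\preceq S$. ∎

## 6 Spectral Learning Rates

We can now prove the main theorem.

**Theorem 3.** *Let $A$ be compact and self-adjoint, and let $\sigma_r(Z)>0$. For all large enough $n$, on $\Omega$, every eigenpair of $\widehat G$ with $\widehat\lambda\neq0$ satisfies*
$$\inf_j|\widehat\lambda-\mu_j|\le\mathrm{res}\le\begin{cases}\dfrac{2g\,\sigma_{r+1}(Z)+c\varepsilon}{\sigma_r(Z)}&\text{for RRR},\\[3mm] \dfrac{2g\,\sigma_{r+1}(S)+c\varepsilon}{\sigma_r(S)}&\text{for PCR}.\end{cases}$$

*Proof.* We bound the numerator and the denominator in (3). Since $\widehat\lambda\ne0$, the vector $\psi$ lies in the range of $\widehat G$.

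*PCR.* Normalize so that $\|\psi\|=1$. The numerator is then at most $g\,\sigma_{r+1}(S)+c\varepsilon$ by Theorem 2. As $\psi$ lies in the range of $Q$ and $\widehat C\approx C$, for large $n$ we have
$$\|S\psi\|^2\ge\sigma_r(\widehat C)-c\varepsilon\ge\sigma_r^2(S)-2c\varepsilon\ge\tfrac14\sigma_r^2(S).$$

*RRR.* Normalize so that $\psi=\widehat G_\gamma v$, with $v$ a unit vector in the range of $P$. Then $\|\psi\|\lesssim1$. The case $Q=I$ of (7) gives $S\widehat G_\gamma\approx Z\approx\widehat B$. So for large $n$
$$\|S\psi\|\ge\|\widehat Bv\|-c\varepsilon\ge\sigma_r(\widehat B)-c\varepsilon\ge\tfrac12\sigma_r(Z).$$
The same relations, together with $Z=AS=SG$, give
$$\widehat B\widehat G_\gamma\approx AS\widehat G_\gamma\approx ASG\approx\widehat BG .\tag{9}$$
By (7) and (9), the numerator satisfies
$$\|(Z-S\widehat G)\psi\|\le\|(I-Q)\widehat BGv\|+c\varepsilon\le g\,\sigma_{r+1}(\widehat B)+c\varepsilon .$$
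Weyl's inequality replaces $\sigma_{r+1}(\widehat B)$ by $\sigma_{r+1}(Z)$. ∎

Relation (9) is what keeps the coefficient of the bias explicit at the endpoint $\alpha=1$, where our bound on $\|\widehat G_\gamma\|$ does not tend to $g$.

The data-dependent version involves the *empirical metric distortion* $\widehat\eta=\|\psi\|/\|\widehat C^{1/2}\psi\|$ introduced in [1]. Below, $\widehat C^{-1/2}$ is a pseudo-inverse.

**Theorem 4.** *In the setting of Theorem 3, with a constant $c'$ that may also depend on $\sigma_r(Z)$,*
$$\inf_j|\widehat\lambda-\mu_j|\le\mathrm{res}\le\begin{cases}\widehat\eta\;\sigma_{r+1}(\widehat C^{-1/2}\widehat T)+c'\varepsilon&\text{for RRR},\\ g\,\widehat\eta\,\sqrt{\sigma_{r+1}(\widehat C)}+c'\varepsilon&\text{for PCR}.\end{cases}$$

*Proof.* Let $\eta=\|\psi\|/\|S\psi\|$, so that $\mathrm{res}\le\eta\,\mathcal E(\widehat G)$. The previous proof gives $\eta\lesssim1/\sigma_r(Z)$ for both estimators. From $\widehat C\approx C$ we get $\widehat\eta^{-2}\le\eta^{-2}+c\varepsilon$, and hence $\eta\le\widehat\eta+c\varepsilon\eta^3$. Now apply (8), whose right side is $\lesssim1$. Finally, $\widehat B$ and $\widehat M$ are obtained from $\widehat C^{-1/2}\widehat T$ and $\widehat C^{1/2}$ by multiplying by the contraction $\widehat D^{-1}\widehat C^{1/2}$, so their singular values are no larger. ∎

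**Eigenfunctions.** Let $\mu_j$ be an eigenvalue closest to $\widehat\lambda$, and let $\mathrm{gap}_j=\inf_{k\ne j}|\mu_k-\mu_j|$. Choose the phase of $f_j$ so that $\theta=\langle f_j,\widehat f\rangle\ge0$. If $\mathrm{res}<\mathrm{gap}_j$, the expansion preceding (4) gives $\mathrm{res}\ge(\mathrm{gap}_j-\mathrm{res})\sqrt{1-\theta^2}$. We obtain the Davis–Kahan bound [11]
$$\|\widehat f-f_j\|^2=2(1-\theta)\le2\sqrt{1-\theta^2}\le\frac{2\,\mathrm{res}}{\mathrm{gap}_j-\mathrm{res}} .$$
So Theorems 3 and 4 control the eigenfunctions as well.

**Recovering the Statements of [1].** Given $\delta\in(0,1)$, we have $\mathbb P(\Omega)\ge1-\delta$ as soon as $n\ge(\ln(2/\delta))^{1+\alpha/\beta}$. Hence Theorems 2, 3 and 4 imply their counterparts in [1] when $g\le1$. The RRR parts of Theorems 2 and 4 do so for every $g$. Our remainder does not need the factor $\ln\delta^{-1}$, which in [1] has to be read as bounded away from zero (Example 2).

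The constants in [1] are described as depending only on $\mathcal H$. Those produced by its proof involve the constants in the assumptions and, for eigenvalues, the factor $1/\sigma_r(Z)$. Ours involve nothing more.

## 7 Examples

The following examples play no part in the proofs. They show that the differences between our statements and those printed in [1] are necessary.

**Example 1 (The factor $g$).** Take two states with uniform $\pi$. Let $\phi(1)=\sqrt2\,e_1$ and $\phi(2)=\sqrt2\,s\,e_2$ for a small $s>0$, and let
$$A=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad S=\begin{pmatrix}1&0\\0&s\end{pmatrix},\qquad G=\frac13\begin{pmatrix}2&s\\1/s&2\end{pmatrix}.$$
The spectrum of $A$ is $\{1,1/3\}$. We have $\sigma_1(Z)\ge\sqrt5/3$ and $\sigma_2(Z)\le\sigma_2(S)=s$, and $C$ is invertible. So all assumptions of [1] hold with $r=1$, and both biases in (5) are $O(s)$.

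Fix $s$ and let $n\to\infty$. Almost surely $\widehat G\to S^{-1}(u\otimes u)AS$, where $u$ is the leading left singular vector of $S$ for PCR and of $Z$ for RRR. Hence $\widehat\lambda=\operatorname{tr}\widehat G\to\langle u,Au\rangle$.

- For PCR, $u=e_1$. Then $\widehat\lambda\to2/3$ and $\widehat\eta\to1$, while $\mathcal E(\widehat G)\to\|(e_2\otimes e_2)AS\|\ge1/3$.
- For RRR, $u\to(2,1)/\sqrt5$ as $s\to0$, so $\langle u,Au\rangle\to14/15$.

The limiting eigenvalue errors thus tend to $1/3$ and $1/15$ as $s\to0$. For small fixed $s$, the bounds with biases (5) fail for large $n$, whatever the constant in the remainder. So do the PCR bounds of Theorems 2 and 4 if $g$ is deleted. Since $g$ is of order $1/s$, no factor of smaller order than $g$ would suffice.

**Example 2 (The remainder).** Take the symmetric chain on $\{-1,1\}$ with eigenvalues $1$ and $s\in(0,1)$, and let $\phi(x)=(1,sx)$. Then $A=S=G=\operatorname{diag}(1,s)$. The assumptions hold with $\alpha=2$, $\beta=a=1$ and $b=c_{\mathcal H}=2$, and $g=1$. For $r=2$ and $\gamma=\varepsilon=n^{-1/3}$, both estimators equal
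$$\operatorname{diag}\Big(\frac1{1+\gamma},\ \frac{s^3}{s^2+\gamma}\Big)+O_{\mathbb P}(n^{-1/2}).$$
The second eigenvalue therefore has error $(1+o_{\mathbb P}(1))\,\varepsilon/s$. So the coefficient of $\varepsilon$ cannot stay bounded as the $r$-th singular value tends to zero, and it cannot tend to zero as $\delta\to1$.

## 8 Conclusion

The operator norm and spectral rates for RRR and PCR follow from the approximate identity (7), which needs only one concentration event and a square root inequality. The argument requires no singular value gaps and makes the role of the RKHS norm of the Koopman operator explicit. It uses $\alpha\ge1$, as do the main theorems of [1]. The minimax lower bound and the extension to $\alpha<1$ in the appendix of [1] are separate results, which we have not revisited.

## Appendix A. Concentration

Up to constants, the next lemma is a special case of known inequalities [12, 13]. We prove it directly. The idea of reducing to scalar increments by a pathwise inequality appears in [14, 15].

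**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. copies of a centered vector $\xi$ in a separable real Hilbert space, and let $\tau\ge1$. Suppose that*
$$\|\xi\|\le\tfrac12\ \text{ a.s.},\qquad n\,\mathbb E\langle u,\xi\rangle^2\le\tau\ \text{ for all }\|u\|\le1,\qquad n\,\mathbb E\|\xi\|^2\le\tau^2 .$$
*Then $\mathbb P\big(\|\sum_i\xi_i\|>5\tau\big)\le e^{-\tau}$.*

*Proof.* Let $F(z)=\sqrt{\tau^2+\|z\|^2}$. For fixed $z$, concavity of the square root gives
$$F(z+\xi)-F(z)\le Y:=\Big\langle\frac{z}{F(z)},\xi\Big\rangle+\frac{\|\xi\|^2}{2\tau}.$$
The hypotheses give $|Y|\le1$, $\mathbb EY\le\tau/(2n)$ and $\mathbb EY^2\le2\tau/n+1/(8n)$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb Ee^Y\le e^{3\tau/n}$. Adding the $\xi_i$ one at a time and using independence,
$$\mathbb E\exp F\Big(\sum_i\xi_i\Big)\le e^{F(0)+3\tau}=e^{4\tau}.$$
Markov's inequality finishes the proof. ∎

*Proof of Proposition 1.* First, $\operatorname{tr}(CD^{-2})\lesssim\gamma^{-\beta}\asymp\tau$. For $\beta=1$ this follows from $\operatorname{tr}C\le c_{\mathcal H}$. For $\beta<1$, (SD) gives
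$$\operatorname{tr}(CD^{-2})\le\int_0^\infty\frac{dt}{1+\gamma t^{1/\beta}/b}\lesssim\gamma^{-\beta}.$$

Let $\Xi=(D^{-1}\phi(x))\otimes\phi(y)$, viewed as a vector in the space of Hilbert–Schmidt operators. Both marginals of $\rho$ equal $\pi$, so (BK) gives
$$\|\Xi\|_{\rm HS}\le\frac{c_{\mathcal H}}{\sqrt\gamma}\lesssim\frac1\varepsilon,\qquad \mathbb E\|\Xi\|_{\rm HS}^2\le c_{\mathcal H}\operatorname{tr}(CD^{-2})\lesssim\tau .$$
For $\|V\|_{\rm HS}\le1$ we also have
$$\mathbb E\langle V,\Xi\rangle_{\rm HS}^2\le c_{\mathcal H}\,\mathbb E\|V^*D^{-1}\phi(x)\|^2=c_{\mathcal H}\operatorname{tr}(V^*CD^{-2}V)\le c_{\mathcal H}.$$
Since $n\varepsilon^2=\tau\ge1$, Lemma 2 applies to $\xi=\varepsilon(\Xi-\mathbb E\Xi)/K$ for a large enough constant $K$. So with probability at least $1-e^{-\tau}$,
$$\|D^{-1}(\widehat T-T)\|_{\rm HS}\le\frac{5K\tau}{n\varepsilon}=5K\varepsilon .$$
The same argument with $\phi(x)$ in place of $\phi(y)$ bounds $D^{-1}(\widehat C-C)$. A union bound completes the proof. ∎
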